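# Limits and Guarantees for Adaptive Estimation in Terms of MMSE Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Bernoulli–Gaussian signal with a fraction $p$ of nonzero components, adaptive sensing is known to reduce the estimation error by a factor $1/p$ at high signal-to-noise ratio (SNR). This paper determines how large and how small the gain can be under general priors of finite variance. We consider mean squared error, linear measurements in Gaussian noise, and a budget on expected sensing energy. For i.i.d. components with MMSE dimension $d>0$, the lower limit of the gain as the budget grows lies between $c\log(e/d)$ and $1/d$, where $c$ is a universal constant. The upper end is attained exactly and the lower end up to a constant. The logarithmic guarantee comes from a finite-SNR bound whose leading constant is optimal. For arbitrary, possibly dependent priors, we bound the error of every policy from below in terms of the Gaussian denoising error and the rate-distortion function. It follows that the upper limit of budget times error is at least $0.647$ times the square of the upper information dimension. The constant improves to $1$ for independent components. For mixtures of densities on $C^1$ manifolds, the product converges to the squared mean dimension and two stages attain this limit.

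**Index Terms.** Adaptive sensing, adaptive estimation, MMSE dimension, information dimension, resource allocation, fundamental limits.

## I. Introduction

An adaptive sensor uses its earlier observations to decide where to spend the rest of its resources. The benefits have been studied mostly for sparse signals [1]–[7], where effort can be withdrawn from components that appear to be zero.

Wei and Hero [1] gave analytical guarantees for the two-stage policies developed in [2], [3]. Under a Bernoulli–Gaussian prior with nonzero fraction $p$, they showed that the mean squared error (MSE) over the support improves on uniform sensing by a factor tending to $1/p$ at high SNR. They also related this to the MMSE dimension of Wu and Verdú [8], which is the limit of SNR times the minimum MSE (MMSE). The MMSE dimension of their prior is $p$, and adaptation makes it appear to be $p^2$. They explained the extra factor as an increase in effective SNR, and closed by asking for fundamental limits beyond an oracle bound.

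Related work points to a much smaller gain. Distilled sensing [4] and sequential thresholding [5] save logarithmic factors in the energy needed to find weak sparse signals, and the lower bounds in [6], [7] show that no more is possible in those problems. These results are specific to sparsity. Among results for general priors, the noise-sensitivity theory of [9] treats non-adaptive measurements. Bayesian Cramér–Rao inequalities apply to adaptive experiments but need a prior with finite Fisher information [10] or a log-concave density [11], so they do not cover sparse or fractal signals. Sequential estimation of one scalar under a general prior is formulated as an optimal stopping problem in [12], where the focus is on the structure of the stopping region.

This paper asks whether the squaring observed in [1] is a general law, and whether a small MMSE dimension by itself guarantees a large gain. A general prior has no support to detect and no oracle to compare with. We show that the MMSE dimension nevertheless controls the gain from both sides. Among i.i.d. priors, the factor $1/p$ of [1] and the logarithmic factor of [4]–[7] turn out to be the two extremes.

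The results are as follows.

- Theorem 1 holds for every prior on $\mathbb R^N$ with finite variance and at every SNR $r$. A policy with energy $\Lambda$ has error at least $\mathrm{mmse}(r)-4\Lambda/r^2$, where $\mathrm{mmse}(r)$ is the error from observing every component at SNR $r$.
- Theorem 2 is a guarantee for i.i.d. priors. Suppose that a finite-SNR version of the MMSE dimension is at most $\delta<1$. For small $\epsilon$, a policy then comes within $\epsilon\delta/r$ of the non-adaptive error per component using essentially a fraction $\log(1/\epsilon)/\log(1/\delta)$ of the energy.
- Theorems 3 and 4 give the square law at high SNR. It is a lower bound in general, and an exact limit for mixtures of densities on manifolds.
- Corollary 1 combines these into the range from $c\log(e/d)$ to $1/d$ for i.i.d. priors with MMSE dimension $d>0$.

Section II states the model and Section III describes the policies. Section IV develops the main results. Section V shows that the guarantees are tight, and Section VI concludes. The longer proofs are in the appendices.

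## II. Problem formulation

Let $X\in\mathbb R^N$ have a known distribution with $\mathbb E\|X\|^2<\infty$. This assumption is in force throughout. A *policy* makes finitely many measurements

$$y_k=\langle a_k,X\rangle+n_k,\qquad k=1,\dots,K, \tag{1}$$

where the $n_k$ are i.i.d. standard Gaussian. The vector $a_k$ may be zero. It is a function of $y_1,\dots,y_{k-1}$ and of an independent random seed. We write $Y$ for the seed together with all observations. A *stage* is a group of measurements whose vectors are chosen at the same time. The component-wise model of [1] is the case in which each $a_k$ is a multiple of a coordinate vector, with effort $\|a_k\|^2$.

The energy and the error of a policy are

$$\Lambda=\mathbb E\sum_k\|a_k\|^2,\qquad J=\mathrm{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2 .$$

Unlike in [1], the error counts all components. Let $J^*(\Lambda)$ be the infimum of $J$ over policies with energy at most $\Lambda$, with no restriction on $K$. It is non-increasing, and it is convex because the seed can select between two policies. We also use the Lagrangian cost

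$$V(r)=\inf_{\Lambda\ge0}\{J^*(\Lambda)+\Lambda/r^2\}. \tag{2}$$

Our lower bounds on the error hold a fortiori when the budget must be met on every sample path.

Let $P_x$ be the law of $Y$ when $X=x$. As in [6], [7], the chain rule for relative entropy gives

$$\mathrm{KL}(P_x\|P_z)=\tfrac12\,\mathbb E_x\sum_k\langle a_k,x-z\rangle^2 . \tag{3}$$

Logarithms are natural. The symbols $c$ and $C$ denote positive universal constants that may change from line to line.

## III. Effort allocation policies

### A. Non-adaptive policy

Uniform sensing at SNR $r$ has energy $Nr$ and produces $Z_r=X+W/\sqrt r$, with $W$ standard Gaussian. Write $\mathrm{mmse}(r)=\mathrm{mmse}(X\mid Z_r)$ and $I(r)=I(X;Z_r)$. We have $\mathrm{mmse}(r)\le N/r$, and the I-MMSE formula [13] states that

$$I(r)=\tfrac12\int_0^r\mathrm{mmse}(s)\,ds. \tag{4}$$

Following [1], we measure the adaptation gain against uniform sensing with the same energy:

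$$G(\Lambda)=\mathrm{mmse}(\Lambda/N)\,/\,J^*(\Lambda).$$

The *MMSE dimension* of $X$ is $\lim_{r\to\infty}r\,\mathrm{mmse}(r)$, when this limit exists. Let $R(D)=\inf\{I(X;Z):\mathbb E\|X-Z\|^2\le D\}$ be the rate-distortion function. By [14], Rényi's upper information dimension is

$$\bar d=\limsup_{D\to0}\frac{2R(D)}{\log(1/D)}. \tag{5}$$

If a scalar prior has an MMSE dimension, it equals $\bar d$ [8, Thm. 8].

### B. Component-wise policies

When the components are independent, nothing is gained by mixing them in one measurement. The argument is the usual one of revealing all components but one.

**Lemma 1.** *If the components of $X$ are independent, then $V=\sum_iV_i$, where $V_i$ is the cost (2) for $X_i$ alone. If they are i.i.d., then $J^*(N\Lambda)=NJ_1^*(\Lambda)$, where $J_1^*$ is the optimal error for one component.*

*Proof:* Running scalar policies side by side gives "$\le$" in both statements. Conversely, fix a policy and an index $i$, and treat $(X_j)_{j\ne i}$ as part of the seed. Subtracting their contribution from (1) leaves a scalar policy for $X_i$ with energy $\Lambda_i=\mathbb E\sum_ka_{k,i}^2$. Its error is no larger than the original error in component $i$. Since $\sum_i\Lambda_i$ is the total energy, the first statement follows. The second follows from the convexity of $J_1^*$. ∎

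### C. Early-stopping policy

We now define a policy for a scalar prior that imitates an observation at SNR $1$. Its aim is to stop as soon as the data point to a cluster of the prior that the full observation would not resolve further. The idea of discarding components in stages comes from [4], [5]. Here the role of the value zero is played by clusters that must be extracted from the prior.

The parameters are $\delta,\epsilon,\eta\in(0,1)$. Put $L=\log(1/\delta)$ and $\ell=\log(1/\epsilon)$, and suppose that $1\le\ell<L/(1+\eta)$. Choose $\beta=\beta(\eta)\in(0,1/2)$ such that

$$(1+\eta/2)(1-\sqrt2\beta)^2\ge1+\eta/4. \tag{6}$$

Partition $\mathbb R$ into intervals of length $L^4$, called cells. By averaging over shifts, we can place the partition so that $X$ lies within $3L^2$ of a cell boundary with probability at most $6/L^2$. For a cell $A$ of probability $w_A>0$, let $u_A$ and $v_A$ be the conditional mean and variance of $X$. Call $A$ *active* if

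$$v_A\le\bar v:=\delta L^{18}\qquad\text{and}\qquad\mathrm{dist}(u_A,\mathbb R\setminus A)\ge2L^2 .$$

Set $\rho=\beta\sqrt L$ and define cumulative efforts

$$s_1=(1+\eta/2)\,\ell/L,\qquad s_{j+1}=\min\{1,\ s_j\exp(s_j\rho^2/16)\}. \tag{7}$$

Let $T$ be the first index with $s_T=1$. After stage $j$, the effort-weighted mean of the observations is $Z_{s_j}$. If $j<T$ and $|Z_{s_j}-u_A|\le\rho$ for an active cell $A$, the policy stops and outputs $u_A$. If it reaches stage $T$, it outputs $\mathbb E[X\mid Z_1]$.

## IV. Performance guarantees

### A. Limits at finite SNR: arbitrary priors

Adaptation is hard to bound directly because a policy can seek out directions in which the posterior variance happens to be large. We instead bound the information that the policy adds to side information that it never sees.

**Lemma 2.** *Let $(X,Z)$ be independent of the seed and the noise in (1). Every policy with energy $\Lambda$ satisfies*

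$$I(X;Y\mid Z)\le\tfrac12\sqrt{\Lambda\,\big[\mathrm{mmse}(X\mid Z)-\mathrm{mmse}(X\mid Y,Z)\big]}. \tag{8}$$

*For $Z=Z_s$ it also satisfies*

$$I(X;Y\mid Z_s)\le\Lambda/(2s). \tag{9}$$

*Proof:* Let $\Sigma_k$ be the covariance of $X$ given $Z$, the seed and $y_1,\dots,y_{k-1}$. Put $b_k=a_k^{\mathsf T}\Sigma_ka_k$. The conditional information carried by $y_k$ is at most $\frac12\mathbb E\log(1+b_k)$. Using the best linear update shows that $y_k$ lowers the MMSE by at least $\mathbb E[\|\Sigma_ka_k\|^2/(1+b_k)]$. Moreover,

$$\log(1+b_k)\le\frac{b_k}{\sqrt{1+b_k}}\le\|a_k\|\,\frac{\|\Sigma_ka_k\|}{\sqrt{1+b_k}}.$$

Summing over $k$, taking expectations and applying the Cauchy–Schwarz inequality gives (8).

For (9), use $P_{Z_s}$ as a reference law for $Y$ given $Z_s$. By (3),

$$I(X;Y\mid Z_s)\le\mathbb E\,\mathrm{KL}(P_X\|P_{Z_s})=\frac1{2s}\,\mathbb E\sum_k\langle a_k,W\rangle^2=\frac\Lambda{2s},$$

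since $W$ is independent of $(X,Y)$. ∎

**Theorem 1.** *For every prior, every policy with energy $\Lambda$ and error $J$, and every $r>0$,*

$$J\ge\mathrm{mmse}(r)-\frac{4\Lambda}{r^2}. \tag{10}$$

*In addition, for every $D>J$,*

$$\Lambda\ge\frac{4\,[R(J)-R(D)]^2}{D-J}. \tag{11}$$

*Proof:* Let $F(s)=I(X;Y\mid Z_s)=I(X;Y)+I(X;Z_s\mid Y)-I(s)$. The term $I(X;Y)$ is finite by (8). Applying (4) with and without conditioning on $Y$ gives

$$F(r/2)-F(r)=\frac12\int_{r/2}^r\big[\mathrm{mmse}(s)-\mathrm{mmse}(X\mid Y,Z_s)\big]ds\ge\frac r4\,[\mathrm{mmse}(r)-J].$$

The left side is at most $\Lambda/r$ by (9). This proves (10).

For (11), take $\gamma>0$ and choose $Z$ with $\mathbb E\|X-Z\|^2\le D$ and $I(X;Z)\le R(D)+\gamma$. Let $J'=\mathrm{mmse}(X\mid Y,Z)\le J$. Since $I(X;Y,Z)\ge R(J')$, inequality (8) gives

$$\frac{R(J')-R(D)}{\sqrt{D-J'}}\le\frac{\sqrt\Lambda}2+\frac\gamma{\sqrt{D-J}}.$$

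The left side is the absolute slope of a chord of $R$ multiplied by $\sqrt{D-J'}$. Since $R$ is convex and non-increasing, neither factor increases when $J'$ is replaced by $J$. Letting $\gamma\to0$ proves (11). ∎

To interpret (10), let $\Delta=r\,\mathrm{mmse}(r)/N$ be the MMSE dimension per component at SNR $r$. A policy that halves the error of uniform sensing must use at least a fraction $\Delta/8$ of its energy $Nr$. This holds for any number of stages and any dependence among the components.

### B. Guarantee at finite SNR: i.i.d. priors

We next show that a small MMSE dimension always permits a saving. By Lemma 1 it is enough to consider one component. Write $\log^*x$ for the number of logarithms needed to bring $x$ to at most $1$.

**Theorem 2.** *For every $\eta\in(0,1)$ there are constants $\epsilon_0,C_\eta>0$, depending only on $\eta$, with the following property. Let $N=1$, $r>0$ and $\delta\in(0,1)$, and suppose that*

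$$s^2\,\mathrm{mmse}(s)\le\delta r\qquad\text{for all }0<s\le r. \tag{12}$$

*Then for every $\epsilon\in(0,\epsilon_0]$ there is a policy with*

$$J\le\mathrm{mmse}(r)+\frac{\epsilon\delta}r,\qquad\Lambda\le(1+\eta)\,\frac{\log(1/\epsilon)}{\log(1/\delta)}\;r. \tag{13}$$

*It uses at most $\log^*(1/\delta)$ stages, and at most two if $\log(1/\epsilon)\ge C_\eta\log\log(1/\delta)$.*

The proof, in Appendix A, analyzes the policy of Section III-C.

Condition (12) involves only the non-adaptive error curve. If $s^2\mathrm{mmse}(s)$ is largest on $(0,r]$ at $s=r$, we may take $\delta=r\,\mathrm{mmse}(r)$, and the error bound becomes $(1+\epsilon)\,\mathrm{mmse}(r)$. If the prior has MMSE dimension $d<\delta$, then (12) holds for all large $r$, because $s^2\mathrm{mmse}(s)\le s$.

The logarithm has a simple explanation. Normalize $r$ to $1$. Condition (12) forces most of the prior into tight clusters from which departures are rare. Uniform sensing can resolve such a departure only when its size is at least about $\sqrt{2\log(1/\delta)}$. A departure of that size can be ruled out, with miss probability about $\epsilon$, using effort $\log(1/\epsilon)/\log(1/\delta)$.

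*Remark.* The policy never spends more than $r$ on one component. For $N$ i.i.d. components, it can therefore be run under a hard budget $N\Lambda'$ for any $\Lambda'>\Lambda$, reverting to the prior mean if a stage would exceed the budget. By the law of large numbers and uniform integrability, the added error per component vanishes as $N\to\infty$.

### C. Estimation gain at high SNR

For uniform sensing, energy times error tends to $N$ times the MMSE dimension, when the latter exists. The next result shows that adaptation cannot keep this product much below the square of the dimension. It is proved in Appendix B.

**Theorem 3.** *For every prior on $\mathbb R^N$,*

$$\limsup_{\Lambda\to\infty}\Lambda J^*(\Lambda)\ge0.647\,\bar d^{\,2}.$$

*If the components are independent, then*

$$\limsup_{\Lambda\to\infty}\Lambda J^*(\Lambda)\ge\bar d^{\,2}.$$

For a broad class of priors, which may have dependent components, the square law is an exact limit. Call a prior *rectifiable* if it is a countable mixture $\sum_jw_j\mu_j$ in which each $\mu_j$ has a density with respect to surface measure on an embedded $C^1$ submanifold $M_j\subseteq\mathbb R^N$ of dimension $k_j$. Points are allowed, with $k_j=0$. Examples are sparse vectors with any support distribution and jointly continuous amplitudes, densities on unions of subspaces, and densities on matrices of a given rank.

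**Theorem 4.** *Let the prior be rectifiable, and let $d=\sum_jw_jk_j$. Then its MMSE dimension is $d$, and*

$$\lim_{\Lambda\to\infty}\Lambda J^*(\Lambda)=d^2 .$$

*The same limit holds when only two-stage policies are allowed. In particular, $G(\Lambda)\to N/d$ if $d>0$.*

The proof is in Appendix C. A Bernoulli–Gaussian prior has $d=Np$, which recovers the gain $1/p$ found in [1] for the error over the support. We can now give the range of the gain over i.i.d. priors.

**Corollary 1.** *Suppose that the components are i.i.d. and that each has MMSE dimension $d>0$. Then*

$$c\log\frac ed\le\liminf_{\Lambda\to\infty}G(\Lambda)\le\frac1d,\qquad\limsup_{\Lambda\to\infty}G(\Lambda)\le\frac{16}d .$$

*If the law of a component is a mixture of a discrete law and an absolutely continuous law, then $G(\Lambda)\to1/d$.*

*Proof:* By Lemma 1 we may take $N=1$, so that $\Lambda\,\mathrm{mmse}(\Lambda)\to d$. The bound $1/d$ follows from Theorem 3, and the last statement from Theorem 4. Taking $r=8\Lambda/d$ in (10) gives $\liminf\Lambda J^*(\Lambda)\ge d^2/16$.

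If $d<1$, apply Theorem 2 with $\eta=1/2$, $\epsilon=\min\{\epsilon_0,1/2\}$ and $\delta\in(d,1)$, and let $\delta\downarrow d$. This gives $\limsup\Lambda J^*(\Lambda)\le Cd/\log(1/d)$. Together with $G\ge1$, it proves the first inequality. ∎

## V. Tightness of the guarantees

We first show that the leading constant in (13) cannot be reduced. Sparse signals just above the non-adaptive detection threshold are thus a worst case among all priors satisfying (12). The proof is the testing argument familiar from [5]–[7].

**Proposition 1.** *Let $\eta\in(0,1)$ and let $\epsilon$ be sufficiently small in terms of $\eta$. For all sufficiently small $\delta$, there is a two-point prior satisfying (12) with $r=1$ for which $J\le\mathrm{mmse}(1)+\epsilon\delta$ implies*

$$\Lambda\ge(1-\eta)\,\frac{\log(1/\epsilon)}{\log(1/\delta)}.$$

*Proof:* Let $L=\log(1/\delta)$, $\mu^2=(2+\eta)L$ and $p=\delta/\mu^2$. Let $X=\mu$ with probability $p$ and $X=0$ otherwise. Then $\mathrm{mmse}(s)\le\delta$, so (12) holds. Thresholding $Z_1$ at $\sqrt{(2+\eta/2)L}$ has false alarm probability at most $\delta^{1+\eta/4}$ and miss probability $o(1)$ as $\delta\to0$. Hence $\mathrm{mmse}(1)=o(\delta)$, and the policy has $J\le2\epsilon\delta$ for small $\delta$.

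Thresholding its estimate at $\mu/2$ gives a test with miss probability at most $8\epsilon$ and false alarm probability $o(1)$. By (3) and data processing,

$$\frac{\mu^2\Lambda}{2(1-p)}\ge\mathrm{KL}(P_0\|P_\mu)\ge(1-o(1))\log\frac1{8\epsilon}-\log2 .$$

The claim follows because $1/(1+\eta/2)>1-\eta$. ∎

The two-point prior is difficult at a single SNR. Repeating it at every scale shows that the lower end in Corollary 1 is attained up to a constant.

**Proposition 2.** *For every sufficiently small $d>0$, there is a scalar prior with MMSE dimension $d$ and $\limsup_{\Lambda\to\infty}G(\Lambda)\le C\log(e/d)$.*

*Proof:* Let $f_0(x)=x/3$ and $f_1(x)=(3+x)/4$. Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(p)$ with $0<p\le1/2$, and put $X=\lim_nf_{\xi_1}\circ\dots\circ f_{\xi_n}(0)\in[0,1]$.

We find the MMSE dimension by the renewal method for self-similar sets [15]. Put $F(u)=r\,\mathrm{mmse}(r)$ with $r=e^u$. Conditioning on $\xi_1$ gives

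$$F(u)=(1-p)F(u-\log9)+pF(u-\log16)+z(u),$$

where $z(u)=r\,[\mathrm{mmse}(X\mid Z_r)-\mathrm{mmse}(X\mid Z_r,\xi_1)]$. The function $z$ is continuous. Since $f_0([0,1])$ and $f_1([0,1])$ are separated, $\xi_1$ can be guessed from $Z_r$ with error probability at most $Ce^{-cr}$. Hence $0\le z(u)\le Cre^{-cr}$, and $z$ is directly Riemann integrable. By (4), $\int z(u)\,du=2\lim_rI(\xi_1;Z_r)=2H(\xi_1)$.

The function $F$ is bounded and vanishes at $-\infty$, and $\log9/\log16$ is irrational. The key renewal theorem [16, Ch. XI] therefore shows that $F(u)$ tends to $\int z$ divided by the mean step, which is

$$d=\frac{H(\xi_1)}{(1-p)\log3+p\log4}.$$

As $p$ varies, this takes all small positive values, and $d\le p\log(e/p)\le2\sqrt p$.

Now let $\Lambda>1$. Let $n$ be the first index at which the contraction ratio $g$ of $f_{\xi_1}\circ\dots\circ f_{\xi_n}$ is at most $\Lambda^{-1/2}$, so that $g>\Lambda^{-1/2}/4$. Reveal every digit except $\xi_{n+1}$, which remains Bernoulli$(p)$ and is independent of the revealed digits. The two possible values of $X$ are between $2g/3$ and $3g/4$ apart.

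By (3), the relative entropy from the hypothesis $\xi_{n+1}=0$ to its alternative is at most $1/(2(1-p))\le1$. By the Bretagnolle–Huber inequality [17, Ch. 2], the two error probabilities of any test sum to at least $1/(2e)$. Thus $J^*(\Lambda)\ge cp/\Lambda$, and

$$\limsup G\le Cd/p\le C\log(e/p)\le C\log(e/d).\qquad∎$$

## VI. Conclusion and future work

The squaring of the MMSE dimension noticed in [1] is exact for every rectifiable prior. In terms of the upper limit of energy times error, no prior does better by more than a constant factor. For i.i.d. priors with MMSE dimension $d>0$, adaptation also has a guaranteed high-SNR gain of order $\log(e/d)$, and this order is the best possible.

Three questions remain. We have not determined whether the constant $0.647$ in Theorem 3 can be replaced by $1$ for dependent priors that are not rectifiable. Theorem 2 applies to i.i.d. components, and it would be useful to know which forms of dependence preserve the logarithmic gain. Finally, our policies use the prior, and the cost of learning it from finitely many components has not been analyzed.

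## Appendix A: Proof of Theorem 2

The proof uses the following bound, which says that a prior of small variance is barely updated by a moderate observation.

**Lemma 3.** *Let $\xi$ have mean zero and variance $v\le1$, and let $W$ be an independent standard Gaussian. Let $f$ be the density of $\xi+W$ and $m(y)=\mathbb E[\xi\mid\xi+W=y]$. Then $m(y)^2f(y)\le v^2e^{y^2/2}$.*

*Proof:* Write $f=\phi h$, where $\phi$ is the standard Gaussian density and $h(y)=\mathbb Ee^{\xi y-\xi^2/2}$. Jensen's inequality gives $h\ge e^{-1/2}$. The function $x\mapsto e^{xy-x^2/2}=e^{y^2/2}e^{-(x-y)^2/2}$ has Lipschitz constant $e^{(y^2-1)/2}$. Since $\mathbb E\xi=0$,

$$|m(y)h(y)|=\big|\mathbb E[\xi(e^{\xi y-\xi^2/2}-1)]\big|\le ve^{(y^2-1)/2}.$$

Substitute both bounds into $m^2f=\phi\,(mh)^2/h$. ∎

By rescaling $X$ we may take $r=1$, so (12) reads $\mathrm{mmse}(s)\le\delta/s^2$ for $s\le1$. If $(1+\eta)\ell\ge L$, one non-adaptive measurement satisfies (13). Otherwise we use the policy of Section III-C. Then $L>\ell\ge\log(1/\epsilon_0)$, so both $\ell$ and $L$ may be assumed large in terms of $\eta$.

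Let $\mathrm{mmse}_A$ be the MMSE function of $X$ conditioned on cell $A$. Revealing the cell cannot increase the error, so

$$\sum_Aw_A\,\mathrm{mmse}_A(s)\le\delta/s^2,\qquad s\le1. \tag{A.1}$$

*1) Most of the prior lies in active cells.* Take $s=L^{-8}$. The laws $\mathcal N(x,1/s)$, $x\in A$, all dominate a common measure of mass $\mathbb P(|W|>1/2)>1/2$. Hence $\mathrm{mmse}_A(s)\ge v_A/2$, and (A.1) gives $\sum_Aw_Av_A\le2\delta L^{16}$. The cells with $v_A>\bar v$ therefore have total probability at most $2/L^2$.

Any other inactive cell has $u_A$ within $2L^2$ of a boundary. By Chebyshev's inequality, at least half of its mass is within $3L^2$ of that boundary. Such cells have total probability at most $12/L^2$. In an active cell, $|X-u_A|>\rho/2$ has conditional probability at most $4\bar v/\rho^2\le1/L^2$. Writing $u$ for the mean of the cell that contains $X$, we obtain

$$\mathbb P\big(\text{the cell of }X\text{ is inactive, or }|X-u|>\rho/2\big)\le15/L^2. \tag{A.2}$$

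*2) Stages and energy.* Put $b_j=s_j\rho^2/16$. Then $b_1\ge\beta^2\ell/16\ge1$, and $b_{j+1}=b_je^{b_j}$ until the cap in (7) is reached. Hence $s_j\ge2^{j-1}s_1$ for $j<T$, and $T\le1+\log^*L=\log^*(1/\delta)$. Since $s_1\ge1/L$, we have $T=2$ whenever $\ell\ge16\beta^{-2}\log L$.

Given any value of $X$ outside the event in (A.2), the policy continues past stage $j$ only if $|Z_{s_j}-X|>\rho/2$. This has probability at most $2e^{-2b_j}$. Since $be^{-b}$ decreases for $b\ge1$,

$$\Lambda\le s_1+2\sum_{j<T}s_je^{-b_j}+\frac{15}{L^2}\le s_1\Big(1+2\sum_{i\ge0}2^ie^{-2^ib_1}+\frac{15}L\Big).$$

The last factor tends to $1$ as $\ell\to\infty$. This proves the energy bound in (13).

*3) Departures from the cell means.* Define $M(x)=\mathbb E[(X-u)^2;\ |X-u|\le x,\ \text{cell active}]$. We claim that

$$M(x)\le C\delta\,x^4/L^2,\qquad x\ge\sqrt L. \tag{A.3}$$

Put $s=L/(4x^2)\le1$. In an active cell $A$, apply Lemma 3 to $\xi=\sqrt s\,(X-u_A)$. Integrate $\xi^2\le2(\xi-m)^2+2m^2$ over the event $\{|\xi|\le\sqrt L/2,\ |W|\le\sqrt L/2\}$. The condition on $W$ has probability at least $1/2$, and $|\xi+W|\le\sqrt L$ on this event. Therefore

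$$\frac s2\,\mathbb E\big[(X-u_A)^2;\ |X-u_A|\le x\ \big|\ A\big]\le2s\,\mathrm{mmse}_A(s)+4\sqrt L\,s^2\bar v^2e^{L/2}.$$

Sum over the active cells and use (A.1). Since $\sqrt L\,\bar v^2e^{L/2}=L^{36.5}\delta^{3/2}\le\delta$, we obtain (A.3).

*4) Decomposition of the error.* For the analysis, let the observations continue to effort $1$ even if the policy stops. Let $\hat x$ be the output. Let $S$ be the event of stopping early at the mean of the cell containing $X$, and $S'$ the event of stopping early at the mean of another cell.

On $S'$ we have $|X-\hat x|\ge2L^2$. At the stopping stage, therefore, $|Z_{s_j}-X|\ge|X-\hat x|/2\ge L^2$. Each $Z_{s_j}-X$ is Gaussian with variance at most $L$, and $T\le L$. Hence

$$\mathbb E[(X-\hat x)^2;S']\le CL^2e^{-L^3/4}\le\delta^3\le\delta\epsilon^2 .$$

Let $\mathcal G$ be generated by the cell of $X$ and all $T$ observations, and put $m=\mathbb E[X-u\mid\mathcal G]$. By sufficiency, $m$ depends only on the cell and on $y=Z_1-u$. Both $S$ and $\mathbb E[X\mid Z_1]$ are $\mathcal G$-measurable, so

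$$\mathbb E\big[(X-\mathbb E[X\mid Z_1])^2;S\big]\ge\mathbb E[(X-u-m)^2;S]=\mathbb E[(X-u)^2;S]-\mathbb E[m^2;S].$$

Outside $S\cup S'$ the output is $\mathbb E[X\mid Z_1]$. It follows that

$$J\le\mathrm{mmse}(1)+\mathbb E[m^2;S]+\delta\epsilon^2. \tag{A.4}$$

*5) The loss from stopping.* Define $\chi(x)=4\exp(-s_1(x-\rho)_+^2/2)$. The variable $Z_{s_j}-X$ is $\mathcal N(0,1/s_j)$ and independent of $X$. The variable $Z_{s_j}-Z_1$ is $\mathcal N(0,1/s_j-1)$ and independent of $(X,Z_1)$. Also $\min\{1,2\sum_{i\ge0}e^{-2^iz}\}\le4e^{-z}$ for $z\ge0$. A union bound over the stages thus gives

$$\mathbb P(S\mid X)\le\chi(|X-u|),\qquad\mathbb P(S\mid X,Z_1)\le\chi(|y|). \tag{A.5}$$

Both probabilities vanish if the cell is inactive. Put $y_0=(\sqrt2-\beta)\sqrt L$. By (6), $\chi(y_0)\le4\epsilon^{1+\eta/4}$.

Since $s_1\le1$, the function $e^{x^2/2}\chi(x)$ increases on $x\ge0$. Lemma 3 and (A.5) give

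$$\mathbb E[m^2;S,|y|\le y_0]\le2y_0\,\bar v^2e^{y_0^2/2}\chi(y_0)\le\delta\,\chi(y_0).$$

The last step holds for large $L$ because $\bar v^2e^{y_0^2/2}=L^{36}\delta^{2-(1-\beta/\sqrt2)^2}$, and this exponent of $\delta$ exceeds $1$.

For $|y|>y_0$, use $m^2\le\mathbb E[(X-u)^2\mid\mathcal G]$ and split the range of $|X-u|$ at the points $x_i=3\cdot2^i\sqrt L$. We have $\chi(x_i)\le4\epsilon^{2\cdot4^i}$. By (A.3) and (A.5),

$$\mathbb E[m^2;S,|y|>y_0]\le\chi(y_0)M(x_0)+\sum_{i\ge0}\chi(x_i)M(x_{i+1})\le C\delta\,\chi(y_0)+C\delta\epsilon^2 .$$

Substituting into (A.4) gives $J\le\mathrm{mmse}(1)+C\delta\epsilon^{1+\eta/4}$. This implies (13) when $\epsilon_0$ is small enough. ∎

## Appendix B: Proof of Theorem 3

Let $\kappa>0$ be such that $J^*(\Lambda)<\kappa/\Lambda$ for all large $\Lambda$. If there is no such $\kappa$, there is nothing to prove.

*General priors.* For small $D$, take a policy with energy at most $\kappa/D$ and error $J\le D$. Apply (11) with $5D$ in place of $D$. By the chord argument in the proof of Theorem 1, $J$ may be replaced by $D$. This gives $R(D)-R(5D)\le\sqrt\kappa$. Telescoping and (5) yield $\bar d\le2\sqrt\kappa/\log5$. The first statement follows because $(\log5)^2/4>0.647$.

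*Independent components.* First let $N=1$. Consider the process $sX+W_s$, where $W_s$ is a standard Brownian motion. Let $\mathcal F_s$ be its filtration, enlarged by the seed, and put $v_s=\mathrm{var}(X\mid\mathcal F_s)$. A measurement with coefficient $a\ne0$ can be realized as the next increment of this process over a time $a^2$, divided by $a$. Thus every policy is determined by $\mathcal F_\tau$ for a stopping time $\tau$ with $\mathbb E\tau=\Lambda$.

We use the filtering identity of [12, Prop. 3.1]:

$$\mathbb E\,\mathrm{var}(X\mid\mathcal F_\sigma)=\mathbb E\int_\sigma^\infty v_s^2\,ds$$

for every stopping time $\sigma$. It is stated there for priors with $\mathbb Ee^{bX^2}<\infty$ for some $b>0$. The posterior at time $1$ always has this property. By conditioning on $\mathcal F_1$, the identity holds for our prior with $\sigma=\max\{\tau,1\}$. Consequently,

$$J+\frac\Lambda{r^2}\ge\mathbb E\int_1^\infty\big(v_s^2\,\mathbf 1\{s\ge\tau\}+r^{-2}\,\mathbf 1\{s<\tau\}\big)ds\ge\mathbb E\int_1^\infty\min\{v_s^2,r^{-2}\}\,ds .$$

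The last expression does not depend on the policy, so it bounds $V(r)$ from below.

For $v\ge0$ and $t>1$, we have $\int_0^t\min\{v^2,r^{-2}\}\,dr\ge2v-1/t$. Indeed, equality holds if $vt\ge1$, and otherwise the integral is $v^2t\ge2v-1/t$. Keeping only $1\le s\le t$ and using (4),

$$\int_0^tV(r)\,dr\ge\int_1^t\big(2\,\mathrm{mmse}(s)-1/t\big)ds\ge4I(t)-4I(1)-1 .$$

For $N$ independent components, both $V$ and $I$ are additive. Also $I(t)\ge R(N/t)$. Hence

$$\int_0^tV(r)\,dr\ge4R(N/t)-4I(1)-N .$$

Choosing $\Lambda=\sqrt\kappa\,r$ in (2) gives $V(r)\le2\sqrt\kappa/r$ for large $r$, and $V$ is bounded by $\mathbb E\|X\|^2$. The left side is therefore at most $2\sqrt\kappa\log t+O(1)$. By (5), $\bar d\le\sqrt\kappa$. ∎

## Appendix C: Proof of Theorem 4

*1) Lower bound on one graph.* Suppose that, after a rigid motion, $X=\Phi(U)=(U,\psi(U))$. Here $U\in\mathbb R^k$, $k\ge1$, has a bounded density with bounded support, and $\psi$ is $\epsilon$-Lipschitz on $\mathbb R^k$. We prove an inequality of Efroimovich's type [10] that needs no smoothness of the density.

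Let $Z=U+W/\sqrt s$, with $W$ an independent standard Gaussian in $\mathbb R^k$. For fixed $U$ and $a=(a',a'')$, the $L^2$ norm over $W$ of $\langle a,\Phi(U)-\Phi(Z)\rangle$ is at most

$$\big(\|a'\|+\epsilon\sqrt k\,\|a''\|\big)/\sqrt s\le\|a\|\sqrt{\theta/s},\qquad\theta=1+N\epsilon^2 .$$

The proof of (9), with reference law $P_{\Phi(Z)}$, then gives $I(U;Y\mid Z)\le\theta\Lambda/(2s)$.

With $h$ denoting differential entropy,

$$I(U;Y\mid Z)=I(U;Y)-I(Z;Y)=h(Z\mid Y)-h(U\mid Y)-\omega(s),$$

where $\omega(s)=h(Z)-h(U)\ge0$. We have $\omega(s)\to0$ as $s\to\infty$. This follows from convergence of second moments and lower semicontinuity of relative entropy with respect to a Gaussian law.

The conditional entropy power inequality gives $e^{2h(Z\mid Y)/k}\ge e^{2h(U\mid Y)/k}+2\pi e/s$. The maximum entropy property of the Gaussian gives $e^{2h(U\mid Y)/k}\le2\pi eJ/k$. Therefore

$$k\log\Big(1+\frac k{sJ}\Big)\le\frac{\theta\Lambda}s+2\omega(s). \tag{C.1}$$

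Set $s=b\Lambda$, let $\Lambda\to\infty$, and then let $b\to\infty$. This yields $\liminf\Lambda J^*(\Lambda)\ge k^2/\theta$. Since $J^*$ is bounded away from zero on bounded sets, (2) gives $\liminf rV(r)\ge2k/\sqrt\theta$.

For uniform sensing at SNR $r$, the same reference law gives

$$I(U;Y\mid Z)\le\tfrac r2\,\mathbb E\|\Phi(U)-\Phi(Z)\|^2\le\theta kr/(2s).$$

So (C.1) holds with $kr$ in place of $\Lambda$, and $\liminf r\,\mathrm{mmse}(r)\ge k/\theta$.

*2) Lower bound for the mixture.* Each $M_j$ of positive dimension is covered by countably many graphs of $\epsilon$-Lipschitz maps over closed balls. These maps extend to $\mathbb R^{k_j}$ by composition with the projection onto the ball. Split $\mu_j$ according to these graphs and to the integer part of its density. The prior is then a countable mixture of points and laws of the kind in step 1, with mean dimension $d$.

Revealing the mixture label can only decrease $V$ and $\mathrm{mmse}$. Applying Fatou's lemma and then letting $\epsilon\to0$ gives

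$$\liminf_{r\to\infty}rV(r)\ge2d,\qquad\liminf_{r\to\infty}r\,\mathrm{mmse}(r)\ge d .$$

For $d>0$, put $r=\Lambda/d$ in $J^*(\Lambda)\ge V(r)-\Lambda/r^2$ to obtain $\liminf\Lambda J^*(\Lambda)\ge d^2$. For $d=0$ this bound is trivial.

*3) Upper bound.* Assign each point of $\bigcup_jM_j$ to the first manifold of least dimension that contains it. The expected dimension assigned to $X$ is at most $d$. Given $\epsilon>0$, choose finitely many disjoint compact sets $K_j\subseteq M_j$, each consisting of points assigned to $M_j$, and a number $b$, such that $K=\bigcup_jK_j$ satisfies

$$N\,\mathbb P(X\notin K)+\mathbb E\big[\|W\|^2;\|W\|>b\big]\le\epsilon^2 .$$

The first stage observes $Z_s=X+W/\sqrt s$ with $s=\epsilon r$. Let $\zeta$ be a measurably chosen point of $K$ nearest to $Z_s$. Let $\Pi$ be the orthogonal projection onto the tangent space at $\zeta$ of its assigned manifold. Let $E$ be the event $\|Z_s-\zeta\|\le b/\sqrt s$.

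On $E$, the second stage measures along an orthonormal basis of that tangent space, with effort $r$ per vector. The estimate is $\zeta$ plus the resulting noisy value of $\Pi(X-\zeta)$. Outside $E$, the estimate is $Z_s$. Thus

$$\Lambda=Ns+r\,\mathbb E[\mathrm{tr}\,\Pi;E],$$

$$J\le\frac{\mathbb E[\mathrm{tr}\,\Pi;E]}r+\mathbb E\big[\|(\mathrm{Id}-\Pi)(X-\zeta)\|^2;E\big]+\frac{\mathbb E[\|W\|^2;E^c]}s .$$

Fix $(X,W)$ and let $s\to\infty$. If $X\notin K$, then $E$ eventually fails. If $X\in K_j$, then eventually $\zeta\in K_j$, we have $\zeta\to X$, and $E$ holds whenever $\|W\|\le b$. Because $M_j$ is $C^1$, $\|(\mathrm{Id}-\Pi)(X-\zeta)\|=o(\|X-\zeta\|)$ in this case. On $E$ we always have $\sqrt s\,\|X-\zeta\|\le\|W\|+b$. Dominated convergence now gives

$$\Lambda\le(d+N\epsilon+o(1))\,r,\qquad J\le(d+\epsilon+o(1))/r .$$

Since $r$ can be any large number and $\epsilon$ is arbitrary, two-stage policies attain $\limsup\Lambda J\le d^2$.

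Finally, omit the second stage and use the estimate $\zeta+\Pi(Z_s-\zeta)$ on $E$. The tangential error is then $\|\Pi W\|^2/s$. For $X\in K$, the projection $\Pi$ converges to the tangent projection at $X$, which is independent of $W$. The same argument gives $\limsup s\,\mathrm{mmse}(s)\le d+\epsilon^2$. Together with step 2, this shows that the MMSE dimension is $d$. ∎
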